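# Sharp Primal Recovery: Fast Rates for Parametric Dual Variables in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Everywhere learning imposes a constraint at almost every data point, so its dual variable is a function. Boero, Nixon and Ribeiro (2026) learn this function within a parametric class. They bound the constraint violation and objective error of the recovered predictor by the square root of a uniform convergence rate, which gives at best $N^{-1/4}$ from $N$ samples. We show that the same estimator attains a localized rate that does not depend on the complexity of the dual class. For loss classes of dimension $d$, this rate is $\sqrt{d/N}$ up to a logarithm. Explicit examples show that the statistical term and both approximation terms of our bound are attained. With an augmented Lagrangian and a suitable penalty, the errors fall to order $d/N$, again up to a logarithm, and become linear in both approximation errors. No learner improves on the order $d/N$. We also improve the statistical error in the sensitivity guarantee of the learned multiplier from $\sqrt{d/N}$ to $d/N$.

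## 1 Introduction

In everywhere learning, a requirement must hold at almost every point of the data distribution. Boero, Hounie, Chamon and Ribeiro (2026) develop its theory with one multiplier per training sample and global uniform convergence rates. Multipliers can instead be predicted by a model (Narasimhan et al., 2020; Park and Van Hentenryck, 2023), which makes them available on new samples.

To our knowledge, the best statistical guarantee for this second approach is Theorem 1 of Boero, Nixon and Ribeiro (2026), hereafter BNR. It builds on the convexification argument that Elenter et al. (2024) gave for constraints in expectation. BNR estimate the optimal dual value and then pass to the primal domain at the cost of a square root. Since that value fluctuates at scale $N^{-1/2}$, this route stops at $N^{-1/4}$. We show that the estimator does much better.

- **(C1)** We prove localized recovery rates for the estimator of BNR, with no complexity condition on the dual class.

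The guarantee also involves the errors $\nu_\Phi$ and $\nu_{\mathcal H}$ made in approximating the optimal multiplier and the convex hull of the model class. Both enter through square roots.

- **(C2)** We show that all three terms are attained, and we find the sharp approximation exponent for dual classes closed under thresholding.

The experiments of BNR use an augmented Lagrangian, for which their bound has the same order. Augmentation in fact removes the remaining square roots.

- **(C3)** We prove a bound for every penalty parameter. For a suitable penalty it is linear in $\nu_\Phi$ and $\nu_{\mathcal H}$ and has the minimax statistical order, up to a logarithm.

The same analysis applies to the multiplier itself.

- **(C4)** We obtain a fast rate for the sensitivity interpretation of the learned multiplier.

The table summarizes the bounds for $N$ samples and loss classes of pseudo-dimension $d$, omitting logarithms and problem constants. Here $\nu_p$ is the multiplier approximation error in $L_p$, with $2\le p\le\infty$.

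| Result | Constraint violation and objective error |
|---|---|
| BNR, Theorems 1 and 3 | $(d/N)^{1/4}+\sqrt{\nu_\Phi}+\sqrt{\nu_{\mathcal H}}$ |
| Theorem 1, same estimator | $(d/N)^{1/2}+\sqrt{\nu_\Phi}+\sqrt{\nu_{\mathcal H}}$ |
| Theorem 1, dual class closed under thresholding | $(d/N)^{1/2}+\nu_p^{p/(p+1)}+\sqrt{\nu_{\mathcal H}}$ |
| Corollary 1, augmented Lagrangian | $d/N+\nu_\Phi+\nu_{\mathcal H}$ |

## 2 Everywhere Learning

Let $\mathcal D_0$ and $\mathcal D$ be distributions of pairs $z=(x,y)$. Let $\mathcal H$ be a class of predictors with values in a closed convex subset of a Euclidean space. The objective loss $\ell_0$ takes values in $[0,B]$ and the constraint loss $\ell$ in $[-B,B]$. We write $\ell(f,z)$, or simply $\ell(f)$, for $\ell(f(x),y)$. The problem is

$$
P^\star=\inf_{f\in\mathcal H}\ F(f):=\mathbb E_{\mathcal D_0}[\ell_0(f,z)]\qquad\text{s. to}\quad \ell(f,z)\le0\quad\mathcal D\text{-a.e.}\tag{P}
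$$

We judge a predictor by its objective error $|F(f)-P^\star|$ and its violation $V(f):=\mathbb E_{\mathcal D}\big[[\ell(f,z)]_+\big]$.

### 2.1 Everywhere Dual Problem

For $\lambda\in L_1^+(\mathcal D)$, the Lagrangian and the dual function are

$$
\mathcal L(f,\lambda)=F(f)+\mathbb E_{\mathcal D}[\lambda(z)\ell(f,z)],\qquad g(\lambda)=\inf_{f\in\mathcal H}\mathcal L(f,\lambda).
$$

Replacing $\mathcal H$ by its closed convex hull $\overline{\mathcal H}$ gives the convexified problem, with value $\bar P$ and dual function $\bar g$.

We assume throughout that the convexified problem has a solution $f^\star$ and, as in the proof of BNR, that $\sup_\lambda\bar g(\lambda)=\bar P$. Both properties follow from the assumptions below whenever $\overline{\mathcal H}$ is complete for the seminorm of Assumption 2 (Appendix A.2). We also make the usual separability assumption that renders suprema measurable. The letter $C$ denotes absolute constants.

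## 3 Parametric Empirical Dual Problem

We observe i.i.d. samples $S_0$ from $\mathcal D_0$ and $S=\{z_n\}_{n=1}^N$ from $\mathcal D$, of sizes $N_0$ and $N$. The two samples may depend on each other, and may coincide. Let $\hat F$ be the average of $\ell_0$ over $S_0$, and let $\Lambda_\Phi$ be any nonempty class of functions with values in $[0,\Gamma]$.

We treat the standard and augmented Lagrangians together through the slack form of the latter (Rockafellar, 1973). For $\alpha\ge0$, let

$$
\psi_\alpha(u,\lambda)=\min_{w\ge u}\Big\{\lambda w+\frac\alpha2w^2\Big\},\qquad
\hat{\mathcal L}_\alpha(f,\lambda)=\hat F(f)+\frac1N\sum_{n=1}^N\psi_\alpha\big(\ell(f,z_n),\lambda(z_n)\big),
$$

and let $\hat g_\alpha(\lambda)=\inf_{f\in\mathcal H}\hat{\mathcal L}_\alpha(f,\lambda)$. Thus $\psi_0(u,\lambda)=\lambda u$, while $\psi_\alpha(u,\lambda)=([\lambda+\alpha u]_+^2-\lambda^2)/(2\alpha)$ for $\alpha>0$.

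For $\tau\ge0$, call $(\hat f,\hat\lambda)\in\mathcal H\times\Lambda_\Phi$ an *$(\alpha,\tau)$-solution* if

$$
\hat g_\alpha(\hat\lambda)\ge\sup_{\lambda\in\Lambda_\Phi}\hat g_0(\lambda)-\tau,
\qquad
\hat{\mathcal L}_\alpha(\hat f,\hat\lambda)\le\hat g_\alpha(\hat\lambda)+\tau.\tag{1}
$$

The $(0,0)$-solutions are exactly the estimators of BNR's Theorem 1. Since $\hat g_\alpha\ge\hat g_0$, the first condition holds whenever $\hat\lambda$ maximizes either $\hat g_\alpha$ or $\hat g_0$ over $\Lambda_\Phi$ to accuracy $\tau$. Their augmented estimator is therefore covered too.

### 3.1 Primal recovery

We work under the structural conditions of BNR.

**Assumption 1 (Convex Lipschitz losses).** Both losses are convex and $L$-Lipschitz in the prediction.

**Assumption 2 (Curvature).** There are $\mu>0$ and a seminorm $\|\cdot\|$ such that, for all $f,f'\in\overline{\mathcal H}$,

$$
F\Big(\frac{f+f'}2\Big)\le\frac{F(f)+F(f')}2-\frac\mu8\|f-f'\|^2,
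$$

$$
\max\big\{\|\ell_0(f)-\ell_0(f')\|_{L_2(\mathcal D_0)},\ \|\ell(f)-\ell(f')\|_{L_2(\mathcal D)}\big\}\le L\|f-f'\|.
$$

**Assumption 3 (Approximate convexity).** Every $f\in\overline{\mathcal H}$ is within uniform distance $\nu_{\mathcal H}$ of some member of $\mathcal H$.

**Assumption 4 (Strict feasibility).** Some $f_{\rm sl}\in\mathcal H$ and $s>0$ satisfy $\ell(f_{\rm sl},z)+L\nu_{\mathcal H}\le-s$ for $\mathcal D$-a.e. $z$.

Assumption 2 is the population form of BNR's requirement that the objective be strongly convex in a norm that controls the constraint losses. Their proof uses the sample form, from which ours follows by taking expectations. Assumption 2 holds with the $L_2$ prediction norm when $\ell_0$ is $\mu$-strongly convex in the prediction and the two distributions share their input marginal.

Two quantities govern our bounds. The first is the dual value lost by parameterizing the multiplier,

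$$
\epsilon_\Phi:=\bar P-\sup_{\lambda\in\Lambda_\Phi}\bar g(\lambda)\ \ge0 .
$$

It is defined even when no optimal multiplier exists. We say that $\Lambda_\Phi$ is *closed under thresholding* if $[\lambda-h]_+\in\Lambda_\Phi$ for all $\lambda\in\Lambda_\Phi$ and $h\ge0$. Networks with a ReLU output and a free output bias have this property.

**Lemma 1 (Dual approximation).** Let Assumptions 1–3 hold.

1. If $\lambda^\star$ maximizes $g$ and $\nu_\Phi:=\inf_{\lambda\in\Lambda_\Phi}\|\lambda-\lambda^\star\|_{L_1(\mathcal D)}$, then $\epsilon_\Phi\le B\nu_\Phi+(1+\Gamma)L\nu_{\mathcal H}$.
2. Let $\bar\lambda$ maximize $\bar g$ and put $\nu_p:=\inf_{\lambda\in\Lambda_\Phi}\|\lambda-\bar\lambda\|_{L_p(\mathcal D)}$. If $\Lambda_\Phi$ is closed under thresholding, $2\le p\le\infty$ and $\nu_p<1$, then
$$\epsilon_\Phi\le(B+4L^2/\mu)\,\nu_p^{2p/(p+1)},$$
where $p/(p+1)$ is read as $1$ for $p=\infty$.

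*Proof.* See Appendix A.2. ∎

The second quantity measures sampling error near $f^\star$. Fix $\delta\in(0,1)$, put $t=\log(1/\delta)$, and let $\mathcal B(r)=\{f\in\overline{\mathcal H}:\|f-f^\star\|\le r\}$. With independent random signs $\xi_n$, define

$$
\mathfrak R(r)=\mathbb E\sup_{f\in\mathcal B(r)}\Big|\frac1N\sum_{n=1}^N\xi_n\big(\ell(f,z_n)-\ell(f^\star,z_n)\big)\Big|,
$$

$$
\zeta(r)=4\mathfrak R(r)+\min\{Lr,2B\}\sqrt{\frac{2t}N}+\frac{6Bt}N .
$$

Define $\zeta_0(r)$ in the same way from $\ell_0$, $S_0$ and $N_0$, and set

$$
\omega:=\sup_{r\ge0}\Big\{\zeta_0(r)+\Gamma\zeta(r)-\frac{\mu r^2}{40}\Big\}.\tag{2}
$$

This is a local Rademacher complexity (Bartlett et al., 2005), written with a quadratic offset in the spirit of Liang et al. (2015). It is always positive and finite, and it involves $\Lambda_\Phi$ only through $\Gamma$.

**Lemma 2 (Localized rates).** Let Assumptions 1–3 hold. The loss classes below are $\{\ell_0(f,\cdot)\}_{f\in\mathcal H}$ and $\{\ell(f,\cdot)\}_{f\in\mathcal H}$.

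1. Let $\zeta^{\rm g}=4\mathfrak R_N+2B\sqrt{2\log(2/\delta)/N}$ be the global rate of BNR, where $\mathfrak R_N$ is the Rademacher complexity of the constraint loss class. Define $\zeta_0^{\rm g}$ likewise. If $t\le\min\{N_0,N\}$, then
$$\omega\le4(\zeta_0^{\rm g}+\Gamma\zeta^{\rm g})+8(1+\Gamma)L\nu_{\mathcal H}.$$
2. Suppose both loss classes have pseudo-dimension at most $d\ge1$, and put $v_n=(d\log(en)+t)/n$. Then $\omega\le C\omega_d$, where
$$\omega_d:=\Big(\frac{L^2}\mu+B\Big)v_{N_0}+\Big(\frac{\Gamma^2L^2}\mu+\Gamma B\Big)v_N+(1+\Gamma)L\nu_{\mathcal H}.$$
The same bound holds with $v_n=(d+t)/n$ if $\mathcal H$ lies in a $d$-dimensional space of real functions and $\|\cdot\|$ dominates both $L_2$ prediction norms.
3. Suppose $N_0=N$ and both loss classes have $L_2(Q)$ metric entropy $O(\varepsilon^{-\gamma})$, uniformly in $Q$, with $0<\gamma<2$. Then, for fixed problem constants, $\omega=O(N^{-2/(2+\gamma)}+t/N+\nu_{\mathcal H})$.

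*Proof.* See Appendix A.1. ∎

We collect the errors in

$$
\Delta_\alpha:=\epsilon_\Phi+\omega+\tau+(1+\Gamma)L\nu_{\mathcal H}+\alpha L^2\nu_{\mathcal H}^2,
\qquad
\Delta_{\rm gap}:=\Big(1+\frac Bs\Big)L\nu_{\mathcal H}.
$$

**Theorem 1 (Localized primal recovery).** Let Assumptions 1–4 hold and fix $\alpha,\tau\ge0$. With probability at least $1-4\delta$, every $(\alpha,\tau)$-solution satisfies $\|\hat f-f^\star\|\le7\sqrt{\Delta_\alpha/\mu}$ and

$$
V(\hat f)\le7L\sqrt{\frac{\Delta_\alpha}\mu},
\qquad
|F(\hat f)-P^\star|\le7L\sqrt{\frac{\Delta_\alpha}\mu}+\Delta_{\rm gap}.\tag{3}
$$

If $\alpha>0$, then on the same event

$$
V(\hat f)\le8\sqrt{\frac{\Delta_\alpha}\alpha}+\frac{5\Delta_\alpha}\Gamma,
\qquad
|F(\hat f)-P^\star|\le8\Gamma\sqrt{\frac{\Delta_\alpha}\alpha}+32\Delta_\alpha+\Delta_{\rm gap}.\tag{4}
$$

*Proof.* See Appendix A.3. ∎

Take $\alpha=\tau=0$. By the first parts of Lemmas 1 and 2, the bounds (3) imply BNR's Theorem 1 up to constants. The other parts of Lemma 2 give the improvement. The statistical term falls from $(d/N)^{1/4}$ to $\sqrt{d\log(eN)/N}$ in pseudo-dimension $d$. It falls from $N^{-1/4}$ to $N^{-1/(2+\gamma)}$ for every entropy exponent $\gamma<2$. The theorem also allows inexact optimization, and it needs none of the topological conditions on the sample space used in the proof of BNR's Lemma 1.

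The gain comes from comparing the empirical dual value with the random number $\hat F(f^\star)$, so that the fluctuation of order $N^{-1/2}$ cancels. As Boero, Hounie, Chamon and Ribeiro (2026) observe, an almost everywhere feasible predictor is feasible on the sample, and one fixed multiplier suffices to bound the empirical dual from below. The first fact gives $\hat{\mathcal L}_\alpha(f^\star,\lambda)\le\hat F(f^\star)$ for every $\lambda$, with no sampling error. We localize the second and conclude that $f^\star$ nearly minimizes the empirical Lagrangian at $\hat\lambda$. Curvature then places $\hat f$ near $f^\star$. Concentration is never applied to the learned multiplier.

For a suitable penalty, the bounds (4) are linear in every source of error.

**Corollary 1 (Linear recovery with augmentation).** In the setting of Theorem 1, let $E\ge\Delta_0$ and $\Gamma^2/E\le\alpha\le E/(L\nu_{\mathcal H})^2$, with no upper restriction if $\nu_{\mathcal H}=0$. This range is nonempty. With probability at least $1-4\delta$, every $(\alpha,\tau)$-solution satisfies

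$$
V(\hat f)\le22E/\Gamma,\qquad|F(\hat f)-P^\star|\le76E+\Delta_{\rm gap}.
$$

*Proof.* The range is nonempty because $\Gamma L\nu_{\mathcal H}\le E$. Within it, $\Delta_\alpha\le2E$ and $\sqrt{\Delta_\alpha/\alpha}\le\sqrt2E/\Gamma$. Substitute these into (4). ∎

With $E=\Delta_0$, $\tau=0$, $N_0=N$ and pseudo-dimension $d$, both errors are $O(v_N+\nu_\Phi+\nu_{\mathcal H})$. In BNR's Theorem 3, the uniform convergence term grows linearly in $\alpha$, so that bound stays of order at least $\sqrt{\zeta^{\rm g}}$ for every penalty. Our $\omega$ does not depend on $\alpha$. Corollary 1 does require a large penalty, of order $1/E$, and (4) covers the smaller ones.

### 3.2 Sensitivity of the learned multiplier

For $u\in L_1(\mathcal D)$, let $P(u)$ be the value of (P) with the constraint changed to $\ell(f,z)\le u(z)$. BNR's Theorem 2 shows that $-\hat\lambda$ is an approximate subgradient of $P$ at zero, with an error given by global uniform convergence rates. This statement evaluates $\hat\lambda$ outside the sample, so the complexity of $\Lambda_\Phi$ now matters.

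**Theorem 2 (Fast approximate sensitivity).** Let Assumptions 1–4 hold, and let both loss classes and $\Lambda_\Phi$ have pseudo-dimension at most $d$. With probability at least $1-4\delta$, every $(0,\tau)$-solution satisfies, for all $u\in L_1(\mathcal D)$,

$$
P(u)\ge P^\star-\mathbb E_{\mathcal D}[\hat\lambda(z)u(z)]-\Delta_{\rm gap}-C(\epsilon_\Phi+\omega_d+\tau).
$$

*Proof.* See Appendix A.4. ∎

For these classes, the statistical error improves from order $\sqrt{d/N}$ to $d\log(eN)/N$. By (1), both fast rates can be obtained together: learn $\hat\lambda$ from the standard dual, and then minimize the augmented Lagrangian once at $\hat\lambda$.

## 4 Worst-Case Examples

We now show that the orders in (3) are correct for the standard estimator. In each example $S_0=S$, the objective loss is $1$-strongly convex in the prediction, and Assumptions 1–4 hold with $B=5$, $L=3$, $\mu=\Gamma=1$ and $s=1/2$. "Both errors" refers to $V(\hat f)$ and $|F(\hat f)-P^\star|$.

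**Theorem 3 (Lower bounds).** Let $d\ge1$ and $0<h\le1/4$.

1. *Sampling.* There is a problem on $2d$ data points with $\nu_\Phi=\nu_{\mathcal H}=0$ and the following property. For every $N\ge d$, with probability at least $1/100$, some $(0,0)$-solution has both errors at least $\frac1{40}\sqrt{d/N}$.
2. *Dual approximation.* There is a one-dimensional problem with $\nu_{\mathcal H}=0$, a dual class closed under thresholding, and $\nu_p\le h^{1+1/p}$ for all $1\le p\le\infty$. In particular, $\nu_\Phi\le h^2$. For every $N\ge8/h$, with probability at least $1/2$, every $(0,0)$-solution has both errors at least $h/8$.
3. *Model approximation.* There is a two-dimensional problem with $\nu_\Phi=0$ and $\nu_{\mathcal H}\le h^2$ in which, for every sample, some $(0,0)$-solution has both errors at least $h/2$.
4. *Arbitrary learners.* For every $N\ge d$ and every learner with values in $[-1,1]^d$, there is a problem on $2d$ data points, with $\mathcal H=[-1,1]^d$ and $\nu_\Phi=\nu_{\mathcal H}=0$, on which $\mathbb E|F(\hat f)-P^\star|\ge d/(128N)$.

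*Proof.* See Appendix A.5. ∎

**The standard estimator.** For fixed problem constants, parts 1–3 show that none of $\sqrt{d/N}$, $\sqrt{\nu_\Phi}$, $\nu_p^{p/(p+1)}$ and $\sqrt{\nu_{\mathcal H}}$ can be replaced by a term of smaller order. The model in part 1 is linear, so the upper bound there has no logarithm and the match is up to a constant.

**The augmented estimator.** Part 4 is the classical regression lower bound, included for completeness. It shows that the statistical order in Corollary 1 is minimax optimal, exactly for linear models and up to a logarithm in pseudo-dimension $d$. We do not claim that (4) is sharp for intermediate penalties.

# Appendix

Appendix A.1 states the empirical process results we use and proves Lemma 2. Appendix A.2 treats the population problem. Appendices A.3–A.5 prove the three theorems in order.

## A Theoretical Results

Throughout, $a:=L\nu_{\mathcal H}$. By Assumptions 1 and 3, each $f\in\overline{\mathcal H}$ has an *approximant* in $\mathcal H$ whose two losses differ from those of $f$ by at most $a$ at every point.

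### A.1 Localized Rates from Rademacher Complexity

Let $\mathcal G$ be a class of functions $\varphi$ with $|\varphi|\le M$ and $\mathbb E\varphi^2\le\sigma^2$. Write $\hat{\mathbb E}$ for the sample average, and put $\mathfrak R_N(\mathcal G)=\mathbb E\sup_{\varphi}|\frac1N\sum_n\xi_n\varphi(z_n)|$. We use three standard results.

**Concentration** (Bartlett et al., 2005, Theorem 2.1, applied to $\mathcal G\cup-\mathcal G$). With probability at least $1-\delta$,

$$
\sup_{\varphi\in\mathcal G}|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le4\mathfrak R_N(\mathcal G)+\sigma\sqrt{2t/N}+3Mt/N.\tag{5}
$$

**Contraction** (Ledoux and Talagrand, 1991, Theorems 4.4 and 4.12). Multiplying $\mathcal G$ by a fixed function bounded by $\Gamma$ multiplies $\mathfrak R_N$ by at most $\Gamma$. Applying at each sample point a $1$-Lipschitz map that fixes zero multiplies it by at most $2$.

**Entropy bound** (Chernozhukov et al., 2014, Theorem 5.2, applied to the functions $\xi\varphi(z)$). Let $H(\varepsilon)$ be the supremum, over finitely supported $Q$, of the logarithm of the $L_2(Q)$ covering number of $\mathcal G$ at radius $\varepsilon M$. Let $J(\rho)=\int_0^\rho\sqrt{1+H(\varepsilon)}\,d\varepsilon$. For $\min\{\sigma/M,1\}\le\rho\le1$ with $\rho>0$,

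$$
\mathfrak R_N(\mathcal G)\le CM\Big(\frac{J(\rho)}{\sqrt N}+\frac{J(\rho)^2}{\rho^2N}\Big).\tag{6}
$$

Classes of pseudo-dimension at most $d$ satisfy $H(\varepsilon)\le Cd\log(e/\varepsilon)$ for $\varepsilon\le1$ (Haussler, 1995). Under this entropy condition, $J(\rho)\le C\rho\sqrt{d\log(e/\rho)}$. Taking $\rho=\min\{1,\max\{\sigma/M,N^{-1/2}\}\}$ shows that the right side of (5) is at most

$$
C(\sigma\sqrt{v_N}+Mv_N).\tag{7}
$$

**Proof of Lemma 2.** We bound $\zeta$. The argument for $\zeta_0$ is identical.

*Part 1.* Replacing $f$ and $f^\star$ by approximants gives $\mathfrak R(r)\le2\mathfrak R_N+2a$. Since $t/N\le\sqrt{t/N}$, we obtain $\zeta(r)\le4\zeta^{\rm g}+8a$ for all $r$.

*Part 2.* Replace each $f\in\mathcal B(r)$ by an approximant $f'$. This changes $\mathfrak R(r)$ by at most $a$. The functions $\ell(f')-\ell(f^\star)$ lie in a translate of the loss class and admit $M=2B$ and $\sigma=Lr+a$. For $v_N\le1$, (7) gives

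$$
\zeta(r)\le C(Lr\sqrt{v_N}+Bv_N+a).\tag{8}
$$

For $v_N>1$, (8) follows from $\mathfrak R(r)\le2B$. Maximizing the resulting quadratic in (2) gives $\omega\le C\omega_d$.

In the linear case, contraction and the Cauchy–Schwarz inequality in an orthonormal basis give $\mathfrak R(r)\le2Lr\sqrt{d/N}$. Hence (8) holds with $v_N=(d+t)/N$.

*Part 3.* We may assume $a\le1$, since $\omega=O(1+t/N)$ always. Use the same approximants. Now $J(\rho)=O(\rho^{1-\gamma/2})$, and (6) with $\rho=\min\{1,\max\{\sigma/M,N^{-1/(2+\gamma)}\}\}$ gives

$$
\mathfrak R(r)=O\big((Lr+a)^{1-\gamma/2}N^{-1/2}+N^{-2/(2+\gamma)}+a\big).
$$

For each fixed $c>0$, Young's inequality gives $x^{1-\gamma/2}N^{-1/2}\le cx^2+O(N^{-2/(2+\gamma)})$ and $r\sqrt{t/N}\le cr^2+O(t/N)$. For small $c$, the offset in (2) absorbs the terms in $r^2$. ∎

### A.2 The Convexified Problem and Proof of Lemma 1

Define

$$
\kappa(\lambda)=\mathbb E_{\mathcal D}\big[\lambda\,|\ell(f^\star)|\big],\qquad G_\lambda(f)=\mathcal L(f,\lambda)-\mathcal L(f^\star,\lambda).
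$$

Feasibility of $f^\star$ gives $\mathcal L(f^\star,\lambda)=\bar P-\kappa(\lambda)$. Since the constraint term is convex, Assumption 2 gives, for all $\lambda\ge0$ and $f\in\overline{\mathcal H}$,

$$
G_\lambda(f)\ge2G_\lambda\Big(\frac{f+f^\star}2\Big)+\frac\mu4\|f-f^\star\|^2.\tag{9}
$$

**Proof of Lemma 1.** *Part 1.* Let $\lambda\in\Lambda_\Phi$. Passing to approximants and using $|\ell|\le B$ gives

$$
\bar g(\lambda)\ge g(\lambda)-(1+\Gamma)a\ge g(\lambda^\star)-B\|\lambda-\lambda^\star\|_{L_1}-(1+\Gamma)a.
$$

Since $g\ge\bar g$, we have $g(\lambda^\star)\ge\sup\bar g=\bar P$. The claim follows.

*Part 2.* We split the error into a squared approximation term and a complementarity term. The same splitting appears in finite element estimates for variational inequalities (Falk, 1974; Brezzi et al., 1978).

We have $\bar P=\bar g(\bar\lambda)\le\mathcal L(f^\star,\bar\lambda)=\bar P-\kappa(\bar\lambda)$. Hence $\bar\lambda\,\ell(f^\star)=0$ a.e. and $G_{\bar\lambda}\ge0$.

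Fix $\nu\in(\nu_p,1)$ and $\lambda\in\Lambda_\Phi$ with $\|\lambda-\bar\lambda\|_{L_p}\le\nu$. Put $h=\nu^{p/(p+1)}\ge\nu$ and $\lambda_h=[\lambda-h]_+\in\Lambda_\Phi$. Then $\|\lambda_h-\bar\lambda\|_{L_2}\le2h$.

Almost everywhere on $\{\ell(f^\star)\ne0\}$ we have $\bar\lambda=0$. For $p<\infty$ this gives $\lambda_h\le|\lambda-\bar\lambda|^ph^{1-p}$ on that set, so $\kappa(\lambda_h)\le B\nu^ph^{1-p}=Bh^2$. For $p=\infty$ it gives $\kappa(\lambda_h)=0$. By (9), every $f\in\overline{\mathcal H}$ satisfies

$$
\begin{aligned}
\mathcal L(f,\lambda_h)&=\mathcal L(f,\bar\lambda)+\mathbb E\big[(\lambda_h-\bar\lambda)(\ell(f)-\ell(f^\star))\big]-\kappa(\lambda_h)\\
&\ge\bar P+\frac\mu4\|f-f^\star\|^2-2hL\|f-f^\star\|-Bh^2\\
&\ge\bar P-(4L^2/\mu+B)h^2.
\end{aligned}
$$

Let $\nu$ decrease to $\nu_p$. ∎

**Convexification gap.** Put $\beta=a/(s+a)$. The predictor $(1-\beta)f^\star+\beta f_{\rm sl}$ has constraint loss at most $-a$ almost everywhere and objective at most $\bar P+\beta B$. Its approximant is therefore feasible for (P), which gives

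$$
0\le P^\star-\bar P\le\beta B+a\le\Delta_{\rm gap}.\tag{10}
$$

**Attainment and strong duality.** We verify the claim made in Section 2.1. Suppose $\overline{\mathcal H}$ is complete, and let $Q_k(f)=F(f)+\frac k2\mathbb E\big[[\ell(f)]_+^2\big]$. This function is continuous, nonnegative and strongly convex, so it has a minimizer $f_k$. The values $q_k=Q_k(f_k)$ are nondecreasing and at most $\bar P\le B$.

Put $\lambda_k=k[\ell(f_k)]_+$. For $f\in\overline{\mathcal H}$ and $\beta\in[0,1]$, convexity gives

$$
q_k\le(1-\beta)F(f_k)+\beta F(f)+\frac k2\mathbb E\Big[\big[(1-\beta)\ell(f_k)+\beta\ell(f)\big]_+^2\Big],
$$

with equality at $\beta=0$. Differentiating there gives $\mathcal L(f,\lambda_k)\ge\mathcal L(f_k,\lambda_k)\ge q_k$. Thus $\bar g(\lambda_k)\ge q_k$.

For $j>k$, we have $q_j\ge Q_k(f_j)\ge q_k+\frac\mu4\|f_j-f_k\|^2$, so $(f_k)$ is Cauchy. Its limit $f^\star$ is feasible because $\mathbb E[[\ell(f_k)]_+^2]\le2B/k$. Finally,

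$$
\bar P\le F(f^\star)\le\lim_kq_k\le\sup\bar g\le\bar P .
$$

### A.3 Proof of Theorem 1

Write $\Delta=\Delta_\alpha$ and set

$$
r=7\sqrt{\Delta/\mu},\qquad\mathcal B=\mathcal B(r),\qquad Z=\zeta_0(r)+\Gamma\zeta(r),
$$

$$
b=2\epsilon_\Phi+\frac\omega2+Z+\tau,\qquad\eta=(1+\Gamma)a+\frac32\alpha a^2.
$$

By (2), $Z\le\omega+\frac{49}{40}\Delta$. Consequently,

$$
Z\le\frac94\Delta,\qquad b+\eta\le\frac{13}4\Delta,\qquad b+\eta+\frac32Z\le3\Delta+\frac{49}{16}\Delta<\frac\mu8r^2.\tag{11}
$$

Choose a deterministic $\lambda^\circ\in\Lambda_\Phi$ with $\epsilon^\circ:=\bar P-\bar g(\lambda^\circ)\le\epsilon_\Phi+\omega/6$, and put $\kappa^\circ=\kappa(\lambda^\circ)$. Since $\bar g(\lambda^\circ)\le\mathcal L(f^\star,\lambda^\circ)$, we have $0\le\kappa^\circ\le\epsilon^\circ\le\Delta$.

Let $\hat\kappa$ and $\hat G_\lambda$ be the sample versions of $\kappa$ and $G_\lambda$, the latter formed with $\hat{\mathcal L}_0$. Almost surely $\ell(f^\star,z_n)\le0$ for all $n$, and then $\hat{\mathcal L}_0(f^\star,\lambda)=\hat F(f^\star)-\hat\kappa(\lambda)$ for all $\lambda$.

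**Union bound.** Each of the following events has probability at least $1-\delta$.

- (E1) $|(\hat F-F)(f)-(\hat F-F)(f^\star)|\le\zeta_0(r)$ for all $f\in\mathcal B$.
- (E2) $|(\hat{\mathbb E}-\mathbb E)[\lambda^\circ(\ell(f)-\ell(f^\star))]|\le\Gamma\zeta(r)$ for all $f\in\mathcal B$.
- (E3) $\hat\kappa(\lambda^\circ)\le2\kappa^\circ+\omega/6$.
- (E4) $V(f)\le\hat{\mathbb E}[[\ell(f)]_+]+2\zeta(r)$ for all $f\in\mathcal B$.

Events (E1) and (E2) follow from (5), Assumption 2 and contraction. So does (E4): the map $x\mapsto[x+\ell(f^\star,z)]_+$ is $1$-Lipschitz, fixes zero for a.e. $z$, and sends $\ell(f,z)-\ell(f^\star,z)$ to $[\ell(f,z)]_+$.

For (E3), the variable $X=\lambda^\circ|\ell(f^\star)|/(\Gamma B)$ lies in $[0,1]$, so $\mathbb Ee^X\le e^{2\mathbb EX}$. Markov's inequality applied to $\exp(\sum_nX(z_n))$ gives $\hat\kappa(\lambda^\circ)\le2\kappa^\circ+\Gamma Bt/N$ with probability at least $1-\delta$. Taking $r=0$ in (2) shows that $\Gamma Bt/N\le\omega/6$.

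We work on the intersection of the four events.

**Distance to $f^\star$.** We use the familiar device of localizing a convex criterion along segments (see, e.g., van de Geer, 2008). If a convex function on $\overline{\mathcal H}$ vanishes at $f^\star$ and is nonnegative wherever $\|f-f^\star\|=r$, then it is nonnegative outside $\mathcal B$.

*1) The empirical dual value is at least $\hat F(f^\star)-b$.* On $\overline{\mathcal H}$ we have $G_{\lambda^\circ}\ge\kappa^\circ-\epsilon^\circ$. By (E1) and (E2),

$$
\hat G_{\lambda^\circ}(f)\ge\kappa^\circ-\epsilon^\circ-Z\qquad\text{for }f\in\mathcal B.\tag{12}
$$

If $\|f-f^\star\|=r$, then (9) gives $\hat G_{\lambda^\circ}(f)\ge\frac{49}4\Delta-2\epsilon^\circ-Z>0$. Hence $\hat G_{\lambda^\circ}\ge0$ outside $\mathcal B$. The right side of (12) is nonpositive, so (12) holds on all of $\overline{\mathcal H}$. Using (E3) and $\kappa^\circ\le\epsilon^\circ$,

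$$
\hat g_0(\lambda^\circ)\ge\hat F(f^\star)-\hat\kappa(\lambda^\circ)+\kappa^\circ-\epsilon^\circ-Z\ge\hat F(f^\star)-2\epsilon_\Phi-\frac\omega2-Z.
$$

Fix any $(\alpha,\tau)$-solution and write $\hat D=\hat g_\alpha(\hat\lambda)$. By (1),

$$
\hat F(f^\star)\le\hat D+b.\tag{13}
$$

*2) The Lagrangian is nearly constant between $f^\star$ and $\hat f$.* For $w\in\mathbb R^N$, let $|w|_N^2=\frac1N\sum_nw_n^2$. On the convex set

$$
\mathcal K=\{(f,w)\in\overline{\mathcal H}\times\mathbb R^N:\ w_n\ge\ell(f,z_n)\text{ for all }n\},
$$

consider the convex function

$$
\Psi(f,w)=\hat F(f)+\frac1N\sum_n\hat\lambda(z_n)w_n+\frac\alpha2|w|_N^2.
$$

Its minimum over admissible $w$ is $\hat{\mathcal L}_\alpha(f,\hat\lambda)$.

If $(f,w)\in\mathcal K$ and $f'$ is an approximant of $f$, then $(f',w+a\mathbf 1)\in\mathcal K$. Therefore

$$
\hat D\le\Psi(f',w+a\mathbf 1)\le\Psi(f,w)+(1+\Gamma)a+\alpha a|w|_N+\frac\alpha2a^2.
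$$

Since $a|w|_N\le a^2+|w|_N^2/4$, we obtain

$$
\Psi(f,w)\ge\hat D-\eta-\frac\alpha4|w|_N^2\qquad\text{on }\mathcal K.\tag{14}
$$

Let $\hat w$ be a minimizing slack for $\hat f$. For $\beta\in[0,1]$, put $f_\beta=f^\star+\beta(\hat f-f^\star)$ and $p_\beta=(f_\beta,\beta\hat w)$. Because $f^\star$ is feasible on the sample, $p_0\in\mathcal K$, and so every $p_\beta$ lies in $\mathcal K$.

By (13), $\Psi(p_0)=\hat F(f^\star)\le\hat D+b$. By (1), $\Psi(p_1)\le\hat D+\tau\le\hat D+b$. Convexity then gives $\Psi(p_\beta)\le\hat D+b$ for all $\beta$.

Define the midpoint gap $\hat m(f)=\frac12\hat F(f)+\frac12\hat F(f^\star)-\hat F(\frac{f+f^\star}2)\ge0$. Direct expansion shows that

$$
\tfrac12\Psi(p_0)+\tfrac12\Psi(p_\beta)-\Psi(p_{\beta/2})=\hat m(f_\beta)+\frac\alpha8\beta^2|\hat w|_N^2.
$$

Bounding $\Psi(p_{\beta/2})$ from below by (14) yields

$$
\hat m(f_\beta)+\frac\alpha{16}\beta^2|\hat w|_N^2\le b+\eta\qquad\text{for }0\le\beta\le1.\tag{15}
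$$

*3) Curvature.* Suppose $\|\hat f-f^\star\|>r$, and choose $\beta$ with $\|f_\beta-f^\star\|=r$. Assumption 2, together with (E1) at $f_\beta$ and at $f_{\beta/2}$, gives

$$
\hat m(f_\beta)\ge\frac\mu8r^2-\frac32\zeta_0(r).
$$

By (11), the right side exceeds $b+\eta$, which contradicts (15). Hence $\hat f\in\mathcal B$.

**Feasibility.** Almost everywhere, $[\ell(\hat f)]_+\le|\ell(\hat f)-\ell(f^\star)|$. Assumption 2 therefore gives $V(\hat f)\le Lr$, which is the first bound in (3).

If $\alpha>0$, then (15) at $\beta=1$ and (11) give

$$
\alpha|\hat w|_N^2\le52\Delta.\tag{16}
$$

Since $[\ell(\hat f,z_n)]_+\le|\hat w_n|$, event (E4) gives

$$
V(\hat f)\le|\hat w|_N+2Z/\Gamma\le8\sqrt{\Delta/\alpha}+5\Delta/\Gamma.
$$

**Optimality.** Assumption 2 gives $|F(\hat f)-\bar P|\le Lr$. Together with (10), this is the second bound in (3).

Now let $\alpha>0$. We have $\hat D\le\Psi(p_1)\le\hat D+\tau$. By (13) and (14), we also have $\hat D-\eta\le\Psi(p_0)\le\hat D+b$. Thus $|\Psi(p_1)-\Psi(p_0)|\le b+\eta$. The definition of $\Psi$, (E1), (11) and (16) then give

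$$
\begin{aligned}
|F(\hat f)-\bar P|&\le\zeta_0(r)+b+\eta+\Gamma|\hat w|_N+\frac\alpha2|\hat w|_N^2\\
&\le\Big(\frac94+\frac{13}4+26\Big)\Delta+8\Gamma\sqrt{\Delta/\alpha}.
\end{aligned}
$$

Adding (10) completes the proof of (4). ∎

### A.4 Proof of Theorem 2

We first establish two estimates that are uniform over $\Lambda_\Phi$.

**Weighted increments.** Fix $r$. Consider the functions $\lambda(\ell(f')-\ell(f^\star))$, where $\lambda\in\Lambda_\Phi$ and $f'$ is an approximant of some $f\in\mathcal B(r)$. They admit $M=2\Gamma B$ and $\sigma=\Gamma(Lr+a)$. Taking products of covers of the two factors shows that $H(\varepsilon)\le Cd\log(e/\varepsilon)$. Arguing as for (8), with probability at least $1-\delta$,

$$
\sup_{\lambda\in\Lambda_\Phi,\ f\in\mathcal B(r)}\big|(\hat{\mathbb E}-\mathbb E)[\lambda(\ell(f)-\ell(f^\star))]\big|\le\Gamma\zeta'(r),\tag{17}
$$

where $\zeta'(r)=C(Lr\sqrt{v_N}+Bv_N+a)$. We take $C$ large enough that $\zeta'\ge\zeta$.

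**Complementarity.** For $k>0$, consider the functions $c\lambda|\ell(f^\star)|$ with $c\in[0,1]$, $\lambda\in\Lambda_\Phi$ and $c\kappa(\lambda)\le k$. They satisfy the same entropy condition, with $M=\Gamma B$ and $\sigma^2=\Gamma Bk$.

Take $k=C'\Gamma Bv_N$ with a large absolute constant $C'$. By (5) and (7), all their sample means are within $k/2$ of their expectations with probability at least $1-\delta$. If $\kappa(\lambda)>k$, the choice $c=k/\kappa(\lambda)$ then gives $\hat\kappa(\lambda)\ge\kappa(\lambda)/2$. Therefore

$$
\kappa(\lambda)\le2\hat\kappa(\lambda)+k\qquad\text{for all }\lambda\in\Lambda_\Phi.\tag{18}
$$

**Dual suboptimality.** Take $\alpha=0$, and define $\omega$, $\Delta$, $r$ and $Z$ with $\zeta'$ in place of $\zeta$. As in Lemma 2, $\Delta\le C(\epsilon_\Phi+\omega_d+\tau)$. Work on the intersection of (E1), (E3), (17) and (18), which has probability at least $1-4\delta$.

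Since (17) implies (E2), the derivations of (11), (13) and (14) apply unchanged. They give

$$
\hat{\mathcal L}_0(f,\hat\lambda)\ge\hat F(f^\star)-\tfrac{13}4\Delta\qquad\text{for all }f\in\overline{\mathcal H}.
$$

At $f=f^\star$, this says $\hat\kappa(\hat\lambda)\le\frac{13}4\Delta$. For general $f$, it implies $\hat G_{\hat\lambda}(f)\ge-\frac{13}4\Delta$. By (E1) and (17), it follows that $G_{\hat\lambda}\ge-\frac{11}2\Delta$ on $\mathcal B(r)$.

If $\|f-f^\star\|=r$, then (9) gives $G_{\hat\lambda}(f)\ge-11\Delta+\frac{49}4\Delta>0$. By convexity, $G_{\hat\lambda}\ge-\frac{11}2\Delta$ on all of $\overline{\mathcal H}$. Using (18),

$$
\bar g(\hat\lambda)\ge\bar P-\kappa(\hat\lambda)-\tfrac{11}2\Delta\ge\bar P-12\Delta-k.
$$

Weak duality gives $P(u)\ge\bar g(\hat\lambda)-\mathbb E_{\mathcal D}[\hat\lambda u]$ for every $u$. The theorem follows from (10) and $k\le C\omega_d$. ∎

### A.5 Proof of Theorem 3

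All four constructions use the $L_2$ prediction norm.

**Sampling.** Let $x$ be uniform on $\{1,\dots,d\}$, and let $y$ be an independent uniform sign. Take

$$
\mathcal H=[-1,1]^d,\qquad\ell_0(u,y)=\tfrac12(u-1-y)^2,\qquad\ell(u,y)=u.
$$

Let $\Lambda_\Phi$ consist of all functions of $x$ with values in $[0,1]$. The constant $-1$ is strictly feasible, $f^\star=0$, and $\lambda^\star=1\in\Lambda_\Phi$.

Suppose the value $x=j$ occurs $n_j\ge1$ times, with mean label $\bar y_j$. Up to an additive constant, its contribution to $\hat{\mathcal L}_0$ is

$$
\frac{n_j}N\Big[\tfrac12(u_j-1-\bar y_j)^2+\lambda_ju_j\Big].
$$

This has the saddle point $\lambda_j=\min\{1,1+\bar y_j\}$, $u_j=[\bar y_j]_+$. Setting $u_j=\lambda_j=0$ when $n_j=0$ gives a $(0,0)$-solution. Its errors are

$$
W:=V(\hat f)=\frac1d\sum_ju_j,\qquad P^\star-F(\hat f)=\frac1d\sum_j\Big(u_j-\frac{u_j^2}2\Big)\ge\frac W2.
$$

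Condition on the counts, and let $A=\frac1d\sum_{j:n_j\ge1}n_j^{-1/2}$. By symmetry, $\mathbb Eu_j^2=1/(2n_j)$. Hölder's inequality and $\mathbb E\bar y_j^4\le3/n_j^2$ give $\mathbb Eu_j\ge(12n_j)^{-1/2}$. Hence $\mathbb EW\ge A/\sqrt{12}$, and Minkowski's inequality gives $\mathbb EW^2\le A^2/2$. By the Paley–Zygmund inequality, $W\ge A/(2\sqrt{12})$ with conditional probability at least $1/24$.

The expected number of unobserved values is at most $d/e$. Thus, with probability at least $1-2/e>1/4$, the number $K$ of observed values is at least $d/2$. In that case Jensen's inequality gives $A\ge K^{3/2}/(d\sqrt N)\ge\sqrt{d/(8N)}$. Altogether, $W\ge\frac1{20}\sqrt{d/N}$ with probability at least $1/96$.

**Dual approximation.** Let $y\in\{0,1\}$ with $\mathbb P(y=1)=h$. Predictors are constants $u\in[-1,1]$, and

$$
\ell_0(u,y)=\tfrac12(u-1+y)^2,\qquad\ell(u,y)=(1-y)u-y.
$$

The constant $-1$ is strictly feasible, $f^\star=0$, and $\lambda^\star(y)=\bar\lambda(y)=1-y$. Let $\Lambda_\Phi=\{\lambda_c:0\le c\le1\}$, where $\lambda_c(0)=1-c$ and $\lambda_c(1)=[h-c]_+$. This class is closed under thresholding, and $\|\lambda_0-\lambda^\star\|_{L_p}=h^{1+1/p}$.

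Let $q$ be the fraction of labels equal to $1$. By Chebyshev's inequality, $h/2\le q\le3h/2$ with probability at least $1-4/(Nh)\ge1/2$. Work on this event. Up to an additive constant,

$$
\hat{\mathcal L}_0(u,\lambda_c)=\tfrac12u^2-(1-q)cu-q[h-c]_+.
$$

The unique minimizer is $u=(1-q)c$. The resulting dual function $-\frac12(1-q)^2c^2-q[h-c]_+$ has the unique maximizer $c=\min\{h,q/(1-q)^2\}\ge h/2$. Since $q\le3/8$, the recovered predictor $\hat u$ lies in $[5h/16,h]$. Therefore

$$
V(\hat f)=(1-h)\hat u\ge\frac h8,\qquad P^\star-F(\hat f)=(1-h)\hat u-\frac{\hat u^2}2\ge\frac58\hat u\ge\frac h8.
$$

**Model approximation.** Predictors are constant vectors $u=(u_1,u_2)$ in

$$
\mathcal H=\big([-1,1]\times[0,1]\big)\setminus\big((-h,h)\times[0,h^2)\big).
$$

The convex hull is the full rectangle, so Assumption 3 holds with $\nu_{\mathcal H}=h^2$. Take

$$
\ell_0(u)=\tfrac12(u_1-1)^2+\tfrac12(u_2+1)^2,\qquad\ell(u)=u_1,
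$$

and let $\Lambda_\Phi$ consist of the constants in $[0,1]$. The point $(-1,0)$ satisfies Assumption 4.

The statistical and empirical Lagrangians depend on a multiplier only through its population or sample mean $c$. Both equal

$$
1+\tfrac12u_1^2+(c-1)u_1+u_2+\tfrac12u_2^2.
$$

Evaluating at $(\pm h,0)$ bounds the dual function by $1+h^2/2-|c-1|h$. Equality holds at $c=1$, because every point of $\mathcal H$ has $|u_1|\ge h$ or $u_2\ge h^2$.

Thus the constant $1$ is an optimal multiplier, $\nu_\Phi=0$, and $(\hat f,\hat\lambda)=((h,0),1)$ is a $(0,0)$-solution. Its violation is $h$. Its objective is $1-h+h^2/2$, whereas $P^\star\ge1$.

**Arbitrary learners.** We use Assouad's argument. Let $x$ be uniform on $\{1,\dots,d\}$, and take $\ell_0(u,y)=\frac12(u-y)^2$, $\ell\equiv-1$ and $\Lambda_\Phi=\{0\}$. Draw $\chi$ uniformly from $\{-1,1\}^d$. Given $x=j$, let $y\in\{-1,1\}$ have mean $\chi_j\rho$, where $\rho=\frac14\sqrt{d/N}$. Then

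$$
F(f)-P^\star=\frac1{2d}\sum_j\big(f(j)-\chi_j\rho\big)^2.
$$

For sign vectors that differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is

$$
\frac Nd\,\rho\log\frac{1+\rho}{1-\rho}\le\frac{3N\rho^2}d=\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for each $j$, any learner has $\chi_j\hat f(j)\le0$ with probability at least $1/4$. Its objective error, averaged over $\chi$, is at least $\rho^2/8=d/(128N)$, and some $\chi$ attains this average. ∎
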